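# The Exact Price of Adapted Monotone Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Li (2023) analyze the allocation of a divisible resource through the statistic $Z_t=\sum_{s\le t}a_s\xi_s\big/(\sum_{s\le t}a_s^2)^{1/2}$, where the noise is sub-Gaussian and the weights are nondecreasing and chosen from past data. They bound it by $O(\log t)$, using only monotonicity. We ask how large $Z_t$ can be made by weights that have both properties, and we determine the worst-case tail, including its constant. If $a_t\le e^{\ell}a_1$, then under a mild growth condition the largest possible value of $\mathbb P(Z_t\ge x)$ is asymptotic to $1-e^{-\kappa}$, where
$$\kappa=x\phi(x)\,\ell\,\big(1-e^{-x^2\log t/(4\ell)}\big)$$
and $\phi$ is the standard normal density. When the range of the weights is unrestricted, the critical level is $\sqrt{2\log\log t+3\log\log\log t}$, with a Gumbel limit. The formula has a phase transition at $\ell\asymp x^2\log t$: below it monotonicity is irrelevant, and above it the range is irrelevant. We also prove an explicit finite-sample inequality.

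**Keywords:** divisible resource allocation, self-normalized martingale, adaptive forgetting, Darling–Erdős theorem

## 1. Introduction

In each of the next three situations, past data determine the weight of the next observation.

**Example 1 (Pilot Programs).** A firm spreads a budget over many pilot stores. It closes the weak ones and divides their funds among the rest. At the end of the year it reports the return of a surviving store, whose funding has risen at times determined by the data.

**Example 2 (Phasing Out a Product).** A platform repeatedly cuts the traffic share of a product. An analyst divides each day's revenue by that day's share and averages the results. The weights rise, and no bound on them is known in advance.

**Example 3 (Adaptive Forgetting).** A forecaster keeps a discounted sum of her errors. Each morning she looks at her record and decides how heavily to discount it. On a fixed audit date she reports its $z$-score.

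In all three cases the standardized error has the form
$$Z_t=\frac{\sum_{s=1}^t a_s\xi_s}{\sqrt{\sum_{s=1}^t a_s^2}}.\tag{1}$$
The weights are *monotone*, meaning $0<a_1\le\dots\le a_t$. They are also *adapted*, meaning that $a_s$ is chosen before $\xi_s$ is seen.

Chen and Li (2023) meet this statistic in a bandit model where allocating $A$ to an arm yields the reward $A\mu+A^b\xi$. Their main technical tool bounds the supremum of (1) over all monotone weights. For 1-sub-Gaussian noise, their proof gives the radius $\sqrt{3\log t\,\log(t/\delta)}$ at confidence $1-\delta$. The supremum lets the weights depend on future noise, and no bound on it can be smaller than order $\sqrt{\log t}$. This leaves open what a decision maker who cannot see the future can achieve.

This paper answers that question. First, we find the worst-case tail of $Z_t$ up to a factor $1+o(1)$, as a function of the horizon, the level and the range of the weights (Corollary 1). Three findings follow.

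1. However fast the weights grow, $Z_t$ can be pushed to $\sqrt{2\log\log t}$ and no further, to leading order (Table 1).
2. Adaptive forgetting is more powerful than optional stopping. The critical level for stopping is $\sqrt{2\log\log t+\log\log\log t}$. For forgetting, the coefficient of the second term is $3$.
3. Monotonicity reduces the tail at level $x$ only when $\log(a_t/a_1)$ may reach order $x^2\log t$. For allocations in $[1/K,1]$ with $K\le t$, it does not even change the leading constant.

Second, we prove a finite-sample inequality (Proposition 1). For all adapted monotone weights and all $x\ge2$,
$$\mathbb P(Z_t\ge x)\le(1+\log t)\,x^3e^{-x^2/2}.\tag{2}$$
Both the factor $\log t$ and the power $x^3$ are optimal. The proof uses the fact that raising a weight commits the decision maker to a minimum variance in all the remaining periods.

**Table 1.** Largest attainable size of $Z_t$ for standard normal noise, to leading order.

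| | Chosen after seeing all the noise | Adapted |
|---|---|---|
| Nonnegative weights | $\sqrt{t/2}$ | $\sqrt{2\log t}$ (order: Chen et al., 2026; constant: Remark 2) |
| Monotone weights | $\sqrt{(\log t)/2}$ (Amelunxen et al., 2014) | $\sqrt{2\log\log t}$ (this work) |

### 1.1 Related Work

The closest result is the inequality of Chen and Li (2023) described above. For normal noise, the positive part of their supremum is the length of the projection of the noise onto the cone $\{0\le a_1\le\dots\le a_t\}$. Its mean square is $\frac12\sum_{n\le t}1/n$ (Amelunxen et al., 2014), and Gaussian concentration gives the entry in Table 1.

The literature on self-normalized martingales uses adaptedness but not monotonicity. The method of mixtures (Robbins and Siegmund, 1970; de la Peña et al., 2004; Howard et al., 2021) gives iterated-logarithm bounds in terms of the range of $\sum_s a_s^2$. Up to constants, these contain the $\ell$-dependent half of our bound (6). They are vacuous when the range is unrestricted. Chen et al. (2026) remove the dependence on the range: for Rademacher noise and arbitrary adapted weights they prove $\mathbb E e^{Z_t^2/4}\le\sqrt e\,t$, and they show that the order $\log t$ for $\mathbb EZ_t^2$ is optimal. Garivier and Moulines (2011) treat discounted sums with a fixed discount factor.

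Our question also belongs to the study of error inflation in adaptive designs. Darling and Erdős (1956) determine the effect of optional stopping, and Proschan and Hunsberger (1995) compute the worst case for a two-stage change of sample size. Hadad et al. (2021) design particular adapted weights that restore asymptotic normality, whereas we study the worst case.

Our proofs borrow several classical ideas: the method of mixtures, the sequential probability ratio test and its expected sample size (Wald, 1945), the restarting of such tests (Page, 1954), and the change of measure to a mixture of alternatives (Lai and Siegmund, 1977). The factor $\frac14x^3\phi(x)$ also occurs for scan statistics (Siegmund and Venkatraman, 1995), where a window is chosen in hindsight.

## 2. Problem Formulation

Fix a horizon $t$ and a filtration $(\mathcal F_s)_{s=0}^t$. The noise $\xi_s$ is $\mathcal F_s$-measurable and satisfies
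$$\mathbb E[e^{\theta\xi_s}\mid\mathcal F_{s-1}]\le e^{\theta^2/2}\qquad\text{for all }\theta\in\mathbb R .$$
Its conditional mean is therefore zero, and its conditional variance is at most one.

**Weights.** The weights are adapted if each $a_s$ is $\mathcal F_{s-1}$-measurable. We write
$$S_s=\sum_{j\le s}a_j\xi_j,\qquad V_s=\sum_{j\le s}a_j^2,\qquad Z_t=S_t/\sqrt{V_t}.$$
For $\ell\in(0,\infty]$, let $\mathcal A(t,\ell)$ be the class of adapted weights with $0<a_1\le\dots\le a_t\le e^\ell a_1$.

**Worst-case Tail.** Let $p(t,\ell,x)$ be the supremum of $\mathbb P(Z_t\ge x)$ over all such noise and all weights in $\mathcal A(t,\ell)$. Define
$$\Psi(\ell,M)=\ell\,(1-e^{-M/\ell}),\qquad\Psi(\infty,M)=M.$$
This function increases in both arguments and is homogeneous of degree one. It lies between $\frac12\min\{\ell,M\}$ and $\min\{\ell,M\}$. We put
$$M=\tfrac14x^2\log t,\qquad\kappa=x\phi(x)\,\Psi(\ell,M).\tag{3}$$
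Limits are taken along any sequence of triples $(t,\ell,x)$ such that
$$x\to\infty,\qquad(\log x)^5=o\big(\min\{\log t,\ell\}\big).\tag{4}$$
For $\ell=\infty$, this covers both constant probabilities and probabilities that are polynomially small in $t$.

**Connection with Forgetting.** Let $\gamma_s=a_{s-1}/a_s\in(0,1]$. Then $\tilde S_s=S_s/a_s$ and $\tilde V_s=V_s/a_s^2$ satisfy
$$\tilde S_s=\gamma_s\tilde S_{s-1}+\xi_s,\qquad\tilde V_s=\gamma_s^2\tilde V_{s-1}+1,\qquad Z_t=\tilde S_t\big/\sqrt{\tilde V_t}.$$
So $\mathcal A(t,\infty)$ describes exactly the rules in Example 3 with positive discount factors.

The case $t=2$ with normal noise shows the tradeoff. With $a_1=1$ we have $\mathbb E[Z_2\mid\xi_1]=\xi_1/\sqrt{1+a_2^2}$. A negative $\xi_1$ can be erased by a huge $a_2$. A positive $\xi_1$ is diluted by at least $\sqrt2$, because $a_2\ge1$. Over a long horizon the decision maker can abandon many unlucky attempts, but the attempt she keeps must run until period $t$.

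## 3. Worst-case Tail Probability

### 3.1 Lower Bound

**Theorem 1.** *Suppose the $\xi_s$ are independent standard normal variables and (4) holds. Then there are weights in $\mathcal A(t,\ell)$ with*
$$\mathbb P(Z_t\ge x)\ge(1-o(1))(1-e^{-\kappa}).$$

The form of $\kappa$ reflects two budgets: the logarithm of the remaining time and the logarithm of the range. Our construction runs one-sided sequential tests with a threshold $\epsilon$. To first order, each unit of log-range yields success probability $(1-e^{-\epsilon})x\phi(x)$ and consumes $4\epsilon/x^2$ units of log-time. The two budgets run out together when $\epsilon=M/\ell$, which gives (3).

### 3.2 Algorithm for the Lower Bound

Fix $\epsilon>0$, $m\ge1$ and $\eta\in(0,1/4)$. Let $r=\log x$ and $\bar W=2x^2e^{2m}$. The strategy is a sequence of attempts, each with its own unit of weight.

**Algorithm.** An attempt maintains a planned total variance $W$ and spreads the unspent part evenly over the remaining periods. In the *search* phase, it tracks the largest drift $\lambda$ that has not been rejected. It plans slightly less variance than that drift needs to reach level $x$. In the *landing* phase, it extends the plan cautiously, so that almost no variance is left when the level is crossed.

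**Algorithm 1 (One Attempt).** Start with $S=V=W=C=0$ and $\lambda=1$. In each period, let $n$ be the number of remaining periods, including the current one.

1. *Search.* If $V<\eta x^2$, set $W\leftarrow(1-\eta)x^2/\lambda^2$.
2. *Landing.* Otherwise let $d=x\sqrt V+3\eta-S$.
   - If $d\le0$, stop. The attempt succeeds if $W-V\le1/r$ and fails otherwise.
   - If $d>0$, set $W\leftarrow\max\{W,V+D\}$, where $D=d/2$ if $d\ge r^3$ and $D=1/r$ otherwise.
3. If $W>\bar W$ or $C+1/n>r^5$, stop and fail.
4. Use the weight $a=\sqrt{(W-V)/n}$ and observe $\xi$. Set $S\leftarrow S+a\xi$, $V\leftarrow V+a^2$ and $C\leftarrow C+1/n$.
5. After a search period, replace $\lambda$ by the largest $\theta\le\lambda$ with $\theta S-\theta^2V/2\ge-\epsilon$. If $\lambda<e^{-m}$, stop and fail.

An attempt that stops in line 2 or 3 does not use the current period.

**Lemma 1.** *Let the noise be independent standard normal, and let $x$ be large enough in terms of $(\epsilon,m,\eta)$. Suppose an attempt starts with at least $x^{20}e^{r^5}$ periods remaining. Then it stops before the horizon and its weights are nondecreasing. Its final values satisfy*
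$$\mathbb EC\le\bar c:=\frac{(4m+3)\epsilon}{(1-2\eta)x^2},\qquad\mathbb EV\le3\epsilon e^{2m},$$
*and it succeeds with probability at least $q:=e^{-9\eta}(1-e^{-\epsilon})\,m\,x\phi(x)$.*

After a failure, we enlarge the unit of weight until the past is negligible and start again. After a success, we repeat the last weight until period $t$. Appendix A gives the details.

### 3.3 Upper Bound

**Committed Variance.** Consider any adapted weights. An *$(\ell,H)$-commitment* is a sequence $0<W_1\le\dots\le W_t$, with $W_s$ being $\mathcal F_{s-1}$-measurable, such that almost surely
$$V_s\le W_s,\qquad W_t=V_t,\qquad W_t\le e^{2\ell}W_1,\qquad\sum_{s=1}^t\frac{a_s^2}{W_s}\le H.$$
Weights in $\mathcal A(t,\ell)$ have an $(\ell,h_t)$-commitment, where $h_t=\sum_{n\le t}1/n$. Indeed, take
$$W_s=V_{s-1}+(t-s+1)a_s^2.$$
Then $W_{s+1}-W_s=(t-s)(a_{s+1}^2-a_s^2)\ge0$ and $W_t\le ta_t^2\le e^{2\ell}W_1$. Also $a_s^2/W_s\le1/(t-s+1)$. The upper bounds use monotonicity only through this fact.

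Let $\psi(z)=e^z-1-z$. For $0<\omega<x$, define
$$G(x,\omega)=\int_{x-\omega}^{x+\omega}\psi(ux-u^2/2)\,\frac{du}u .$$

**Proposition 1 (Concentration Inequality for Committed Weights).** *If the weights have an $(\ell,H)$-commitment, then*
$$\mathbb P(Z_t\ge x)\le\frac1{G(x,\omega)}\,\Psi\Big(\ell+\log\frac{x+\omega}{x-\omega},\ \frac{(x+\omega)^2H}4\Big).\tag{5}$$
*In particular, for every $x\ge2$,*
$$\mathbb P(Z_t\ge x)\le\min\{x^2H,\ 2\ell+2\}\;x\,e^{-x^2/2}.\tag{6}$$

**Sketch of the Proof of Proposition 1.** Take $\ell=\infty$. Scale invariance suggests mixing the supermartingales $e^{\theta S_s-\theta^2V_s/2}$ against $d\theta/\theta$, but this measure has infinite mass. We replace the exponential by $\psi$, which vanishes to second order at zero. We also stop the component $\theta$ before $\theta^2W_s$ exceeds $(x+\omega)^2$. The mixture then grows in expectation by at most $(x+\omega)^2a_s^2/(4W_s)$ in period $s$. On $\{Z_t\ge x\}$, its final value is at least $G(x,\omega)$.

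With $\omega=\sqrt x$, Proposition 1 already matches Theorem 1 when $\kappa\to0$. The next theorem covers all values of $\kappa$.

**Theorem 2.** *Suppose $x\to\infty$ and $\log x=o(\min\{\ell,H\})$. Uniformly over all noise and all weights with an $(\ell,H)$-commitment,*
$$\mathbb P(Z_t\ge x)\le(1+o(1))\Big(1-\exp\big(-x\phi(x)\,\Psi(\ell,x^2H/4)\big)\Big).$$

**Sketch of the Proof of Theorem 2.** A second-moment estimate shows that only a negligible part of the two budgets can be spent while $|S_s|/\sqrt{W_s}$ is of order $x$. The rest is spent while the normalized mixture is close to zero. The linear bound then acts as a bound on a hazard rate, which integrates to $1-e^{-\kappa}$.

Theorems 1 and 2 together give our main result.

**Corollary 1.** *Under (4),*
$$p(t,\ell,x)=(1+o(1))(1-e^{-\kappa}).$$
*In particular, for each fixed $z\in\mathbb R$,*
$$\lim_{t\to\infty}p\Big(t,\infty,\sqrt{2\log\log t+3\log\log\log t-\log(4\pi)+2z}\Big)=1-\exp(-e^{-z}).\tag{7}$$

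For comparison, consider equal weights, normal noise and a freely chosen stopping time in $\{1,\dots,t\}$. The theorem of Darling and Erdős (1956) gives the limit (7) with the coefficient $3$ replaced by $1$.

**Remark 1 (Phase Transition).** If $\ell/M\to\infty$, then $\kappa\sim\frac14x^3\phi(x)\log t$, and the range plays no role. If $\ell/M\to0$, then $\kappa\sim x\phi(x)\ell$, and monotonicity plays no role. To see the latter, take arbitrary adapted weights in $[1,e^\ell]$. Then $W_s=\max\{V_s,t\}$ is an $(\ell,1+2\ell)$-commitment by (A4) below, so Theorem 2 gives the same upper bound for them.

**Remark 2 (Arbitrary Weights).** For any adapted weights with $a_1\ne0$, the sequence $W_s=V_s$ is an $(\infty,t)$-commitment. Hence $\mathbb P(Z_t\ge x)\le t\,x^3e^{-x^2/2}$ for $x\ge2$. This improves the exponent $x^2/4$ that follows from Chen et al. (2026).

The resulting level $\sqrt{2\log t}$ is attained for normal noise. Let the weights grow so fast that $Z_s\approx\xi_s$, and set them to zero after the first large observation. The same fast-growing weights show that a fixed reporting time is essential in (2), since $\max_{s\le t}Z_s$ reaches $\sqrt{2\log t}$ for them.

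## 4. Confidence Intervals for Divisible Resources

We return to the model of Chen and Li (2023). A policy splits one unit of resource among $K$ arms in each period and observes $Y_{si}=A_{si}\mu_i+A_{si}^b\xi_{si}$. Here $b\in(0,1]$ is fixed, and the noises are independent and $\sigma$-sub-Gaussian. When all allocations to arm $i$ are positive, their two estimators and the associated precisions are
$$\hat\mu^{(1)}_{ti}=\frac{\sum_sY_{si}}{\sum_sA_{si}},\quad R^{(1)}_{ti}=\frac{(\sum_sA_{si})^2}{\sum_sA_{si}^{2b}},\qquad\hat\mu^{(2)}_{ti}=\frac1t\sum_s\frac{Y_{si}}{A_{si}},\quad R^{(2)}_{ti}=\frac{t^2}{\sum_sA_{si}^{2b-2}},$$
with sums over $s\le t$. Define the events
$$\mathcal M_1=\{0<A_{1i}\le\dots\le A_{ti}\},\qquad\mathcal M_2=\{A_{1i}\ge\dots\ge A_{ti}>0\}.$$
They correspond to Examples 1 and 2.

**Corollary 2.**

*(i) Let $\delta\le1/e$ and $\Lambda=\log(h_t/\delta)$. For every policy, every $K$ and $k\in\{1,2\}$,*
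$$\mathbb P\Big(\mathcal M_k\ \text{and}\ \big|\hat\mu^{(k)}_{ti}-\mu_i\big|\sqrt{R^{(k)}_{ti}}\ge\sigma\sqrt{2\Lambda+3\log(9\Lambda)}\Big)\le2\delta .$$

*(ii) Let the noise be $N(0,\sigma^2)$. Suppose $K\le t$, $x\to\infty$ and $(\log x)^5=o(\log K)$. For any given means, the supremum over policies with $1/K\le A_{1i}\le\dots\le A_{ti}$ satisfies*
$$\sup\ \mathbb P\Big(\big(\hat\mu^{(1)}_{ti}-\mu_i\big)\sqrt{R^{(1)}_{ti}}\ge\sigma x\Big)=(1+o(1))\big(1-K^{-b\,x\phi(x)}\big).$$
*The same holds if only $A_{si}\ge1/K$ is required.*

Part (i) covers the surviving arms of successive elimination, whatever the elimination rule and the number of arms. At fixed confidence it reduces the radius from order $\log t$ to $(1+o(1))\sqrt{2\log\log t}$. Part (ii) shows that for allocations in $[1/K,1]$ with $K\le t$, the worst-case error is governed by the floor $1/K$.

## 5. Conclusion

We have determined the worst-case tail of a self-normalized sum with adapted monotone weights. The answer interpolates between a regime limited by the range of the weights and a regime limited by time. The upper bound rests on the committed variance, and a nested family of sequential tests attains it.

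Two questions remain. The first is the exact constant for the two-sided event $\{|Z_t|\ge x\}$, which our results determine only within a factor of two. The second is the exact tail when the weights may decrease at a bounded rate. Such weights also have commitments, so our upper bounds apply, but we have no matching construction.

## References

- D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference* 3.
- F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy (2026). Self-normalized martingales and uniform regret bounds for linear regression. *COLT*; arXiv:2605.01628.
- N. Chen and W. Li (2023). Allocating divisible resources on arms with unknown and random rewards. arXiv:2306.16578; extended abstract in *COLT*.
- D. A. Darling and P. Erdős (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Mathematical Journal* 23.
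- V. H. de la Peña, M. J. Klass and T. L. Lai (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability* 32.
- A. Garivier and E. Moulines (2011). On upper-confidence bound policies for switching bandit problems. *ALT*.
- V. Hadad, D. A. Hirshberg, R. Zhan, S. Wager and S. Athey (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS* 118.
- S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics* 49.
- T. L. Lai and D. Siegmund (1977). A nonlinear renewal theory with applications to sequential analysis I. *Annals of Statistics* 5.
- E. S. Page (1954). Continuous inspection schemes. *Biometrika* 41.
- M. A. Proschan and S. A. Hunsberger (1995). Designed extension of studies based on conditional power. *Biometrics* 51.
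- H. Robbins and D. Siegmund (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics* 41.
- D. Siegmund and E. S. Venkatraman (1995). Using the generalized likelihood ratio statistic for sequential detection of a change-point. *Annals of Statistics* 23.
- A. Wald (1945). Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics* 16.

## Appendix A. Proofs in Section 3

### Proof of Lemma 1

Write $\theta_0=e^{-m}$ and $X(\theta)=\theta S-\theta^2V/2$. Error terms may depend on $(\epsilon,m,\eta)$. They are uniform in $\theta$ and in the starting period.

**Step one: basic properties.** Suppose the attempt starts with $n_0$ periods remaining. Any period it uses satisfies $\log(n_0/n)\le\sum_{j=n}^{n_0}1/j\le r^5$, so $n\ge x^{20}$. Hence the attempt stops before the horizon. Moreover $V\le\bar W$ throughout, and $a^2\le\bar Wx^{-20}\le x^{-10}$.

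The plan $W$ never decreases, and after line 4 we have $W-V=(n-1)a^2$. So the weights are nondecreasing. A period increases $C$ by
$$1/n=a^2/(W-V),\tag{A1}$$
where $V$ is taken before the update.

In a search period, $W\le\bar W$ and $W-V\ge(1-2\eta)x^2/\lambda^2$. The search phase therefore contributes at most
$$\frac1{(1-2\eta)x^2}\sum_{\text{search}}\lambda^2a^2\le1\tag{A2}$$
to $C$, and line 3 never stops it.

The function $X$ is concave and $X(0)=0$. So for $\theta\in(0,1]$, we have $\lambda\ge\theta$ if and only if $X(\theta)\ge-\epsilon$ held after every search period so far.

**Step two: the expected cost.** Let $V(\theta)$ be the sum of $a^2$ over the search periods that begin with $\lambda\ge\theta$. These periods form an initial segment whose length is a bounded stopping time. At the end of the segment,
$$X(\theta)\ge-\epsilon-\max a|\xi|-x^{-10},$$
where the maximum is over the attempt. Also
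$$\mathbb E\max a|\xi|\le\Big(3\,\mathbb E\sum a^4\Big)^{1/4}\le(3x^{-10}\bar W)^{1/4}=o(1).$$
Since the stopped $S$ has mean zero, $\theta^2\,\mathbb EV(\theta)/2\le\epsilon+o(1)$. For $\theta\le\theta_0$ we have $V(\theta)=V(\theta_0)$. Therefore
$$\mathbb E\sum_{\text{search}}\lambda^2a^2=\int_0^12\theta\,\mathbb EV(\theta)\,d\theta\le(4m+2)(\epsilon+o(1)).$$

If the landing phase is reached, then at that moment $V\ge\eta x^2$ and $X(\theta_0)\ge-\epsilon$. Hence
$$X(\theta_0/2)=\tfrac12X(\theta_0)+\tfrac18\theta_0^2V\ge-\tfrac12\epsilon+\tfrac18\eta\theta_0^2x^2 .$$
As $e^{X(\theta_0/2)}$ is a martingale with mean one, this has probability at most $e^{\epsilon/2-\eta\theta_0^2x^2/8}$. Since $C\le r^5$ and $V\le\bar W$, landing adds $o(x^{-2})$ to $\mathbb EC$ and to $\mathbb EV$. Together with (A2), this proves both expectation bounds.

**Step three: success under a drift.** For $\theta\in[\theta_0,1]$, define $d\mathbb P_\theta=e^{X(\theta)}d\mathbb P$, with $X(\theta)$ evaluated at the end of the attempt. Under $\mathbb P_\theta$, each increment $a\xi$ is conditionally $N(\theta a^2,a^2)$. By the strong Markov property, we can realize the attempt with $S=\theta V+B(V)$, where $B$ is a standard Brownian motion. Consider the events
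$$\mathcal E_\theta=\{\theta B(v)+\theta^2v/2\ge-\epsilon\ \text{ for all }v\ge0\},$$
$$\mathcal E=\{|B(v)-B(v')|\le r\sqrt{|v-v'|}+1/x\ \text{ for all }v,v'\in[0,\bar W]\}.$$

The first has probability $1-e^{-\epsilon}$, by the formula for a Brownian motion crossing a line. For the second, take a grid of mesh $x^{-4}$. Apply a union bound over pairs of grid points, and the reflection principle within each cell. Outside probability $O(x^{12}e^{-r^2/2})=o(1)$, all increments are at most $r\sqrt{|v-v'|}+3rx^{-2}$. So $\mathcal E$ has probability $1-o(1)$.

We claim that on $\mathcal E\cap\mathcal E_\theta$ the attempt succeeds with $d\ge-\eta$. On $\mathcal E_\theta$ we always have $\lambda\ge\theta$, so line 5 does not stop the attempt. Put
$$d(v)=x\sqrt v+3\eta-\theta v-B(v).$$
On $\mathcal E$ we have $d(\eta x^2)>0>d(\bar W)$. Let $v^*$ be the first zero of $d$ after $\eta x^2$. Then $|\theta\sqrt{v^*}-x|\le r+1$, so
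$$(1-\eta)x^2/\theta^2\le v^*\le\bar W-r^3 .$$
For $v\in[\eta x^2,\bar W]$,
$$d(v)=g(v)(v^*-v)+B(v^*)-B(v),\qquad g(v)=\theta-\frac x{\sqrt v+\sqrt{v^*}} .$$
Here $g(v)\le1$, and
$$g(v)\ge\frac{\theta_0\sqrt\eta\,x-r-1}{2\sqrt{\bar W}}\ge g_0:=\frac{\sqrt\eta\,\theta_0^2}4 .$$
The definition of $\mathcal E$ now gives
$$\frac{g_0}2\le\frac{d(v)}{v^*-v}\le2\quad\text{if }|v-v^*|\ge\frac{r^3}2,\qquad\quad|d(v)|<r^3\quad\text{otherwise}.\tag{A3}$$

There are two kinds of landing periods.

- If $d(V)\ge r^3$, then (A3) gives $V\le v^*-r^3/2$ and $V+D\le v^*$. It also gives $W-V\ge g_0(v^*-V)/4$. By (A1), these periods add at most $\frac4{g_0}\int_0^{v^*-1}\frac{dv}{v^*-v}=O(r)$ to $C$.
- If $0<d(V)<r^3$, then (A3) gives $v^*-2r^3/g_0\le V\le v^*+r^3/2$. Since $W-V\ge1/r$, these periods add $O(r^4)$ to $C$.

The search phase has $W\le(1-\eta)x^2/\theta^2\le v^*$. Hence $W\le\max\{v^*,V+1/r\}\le\bar W$ and $C=O(r^4)$ throughout, and line 3 does not stop the attempt.

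The attempt therefore ends with $d(V)\le0$. Then $V\ge v^*$, so $W-V\le1/r$ and it succeeds. The preceding period was a landing period with $d>0$, and it changed $V$ by at most $x^{-10}$. On $\mathcal E$ this gives $d(V)\ge-\eta$, which proves the claim.

**Step four: change of measure.** Let $\mathcal S$ be the event of success with $d\ge-\eta$. Every success has $V\ge(1-\eta)x^2-1/r\ge x^2/4$. So on $\mathcal S$, the ratio $z=S/\sqrt V$ lies in $[x,x+8\eta/x]$, and
$$\int_{\theta_0}^1e^{X(\theta)}\frac{d\theta}\theta\le e^{z^2/2}\int_{\theta_0x/2}^\infty e^{-(u-z)^2/2}\frac{du}u\le\frac{(1+o(1))e^{8\eta}}{x\phi(x)} .$$
By Step three and Fubini's theorem,
$$m\,(1-e^{-\epsilon}-o(1))\le\int_{\theta_0}^1\mathbb P_\theta(\mathcal S)\frac{d\theta}\theta\le\frac{(1+o(1))e^{8\eta}}{x\phi(x)}\,\mathbb P(\mathcal S).$$
Hence $\mathbb P(\mathcal S)\ge q$ for large $x$. ∎

### Proof of Theorem 1

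**Step one: the strategy.** Let $c_0=\log(2+4\sqrt\epsilon/\eta)$ and
$$j^*=\Big\lfloor(1-2\eta)\min\Big\{\frac{\log t}{\bar c},\ \frac\ell{m+c_0+1}\Big\}\Big\rfloor .$$
By (4), $j^*\to\infty$. Attempt $j$ uses $\alpha_j$ times the weights of Algorithm 1, with $\alpha_1=1$. If its final values are $(S,V,C_j)$, we set
$$L_j=\log\big(2e^m+(|S|+\sqrt V)/\eta\big),\qquad\alpha_{j+1}=\alpha_je^{L_j}.$$
Attempt $j\le j^*$ is started if no earlier attempt succeeded and
$$\sum_{i<j}C_i\le(1-\eta)\log t,\qquad\sum_{i<j}(L_i+C_i)\le(1-\eta)\ell .$$
When no further attempt is started, the last weight is repeated until period $t$. We put $C_j=L_j=0$ for attempts that are not started.

**Step two: the weights belong to $\mathcal A(t,\ell)$.** Suppose an attempt starts with $n$ periods remaining. The first budget gives $n+1\ge t^\eta$, so Lemma 1 applies by (4).

Before scaling, its first weight is at least $x/\sqrt{2n}$. The last weight of the previous attempt is at most $\sqrt{\bar W/n}=2e^m\,x/\sqrt{2n}$. Since $e^{L_j}\ge2e^m$, the scaled weights are nondecreasing.

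A weight used in attempt $j$ with $n$ periods remaining is at most $2e^m\alpha_j\sqrt{t/n}\,a_1$. Also $\log(t/n)\le\sum_{i<j}C_i+r^5$. Hence, by (4),
$$\log(a_t/a_1)\le(1-\eta)\ell+m+1+r^5\le\ell .$$

**Step three: a success gives $Z_t\ge x$.** Measure everything in the unit of the current attempt. Let $S^0$ and $V^0$ be the totals from earlier attempts. We have $|S^0|\le\eta$ and $\sqrt{V^0}\le\eta$ by induction, because $\eta e^{L_j}\ge\eta+|S|+\sqrt V$.

After a success, repeating the last weight spends exactly the variance $W-V\le1/r$. So
$$Z_t=\frac{S^0+S+\sqrt{W-V}\,\zeta}{\sqrt{V^0+W}},$$
where $\zeta$ is standard normal and independent of the past. We have $S\ge x\sqrt V+3\eta$. Since $V\ge x^2/4$,
$$x\sqrt{V^0+W}\le x\sqrt V+\eta^2+1/r\le x\sqrt V+\eta .$$
Thus $Z_t\ge x$ whenever $|\zeta|\le\eta\sqrt r$, which has probability $1-o(1)$.

**Step four: counting attempts.** Condition on the past before attempt $j$. Lemma 1 and $\mathbb ES^2=\mathbb EV$ give $\mathbb Ee^{L_j}\le e^{m+c_0}$. So $L_j+C_j$ has conditional mean at most $m+c_0+1$ and a bounded conditional second moment. The first two conditional moments of $C_j$ are at most $\bar c$ and $r^5\bar c$.

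Apply Chebyshev's inequality to the two sums, with each term centered at its conditional mean. The probability that either budget is exceeded within $j^*$ attempts is
$$\delta_x=O\big(r^5/\log t+1/\ell\big)=o(1).$$
Let $\pi_j$ be the probability of a success in the first $j$ attempts. Attempt $j\le j^*$ is started with probability at least $1-\delta_x-\pi_{j-1}$. So $\pi_j\ge\pi_{j-1}+q(1-\delta_x-\pi_{j-1})$, and
$$\pi_{j^*}\ge(1-\delta_x)(1-e^{-qj^*}).$$
From the definitions of $q$, $\bar c$ and $j^*$,
$$qj^*\ge(1-o(1))\,\frac{e^{-9\eta}(1-2\eta)^2m}{m+c_0+1}\;x\phi(x)\,(1-e^{-\epsilon})\min\{M/\epsilon,\ell\}.$$

By passing to subsequences, we may assume $M/\ell\to\epsilon^*\in[0,\infty]$. The ratio $(1-e^{-\epsilon})\min\{M/\epsilon,\ell\}/\Psi(\ell,M)$ then converges, and its limit tends to one as $\epsilon\to\epsilon^*$.

Given $\chi\in(0,1)$, choose $\epsilon$ near $\epsilon^*$, then $\eta$ small, and then $m$ large. Eventually $qj^*\ge\chi\kappa$, and $1-e^{-\chi\kappa}\ge\chi(1-e^{-\kappa})$ by concavity. Since $\chi$ is arbitrary, the theorem follows from Step three. ∎

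### Proof of Proposition 1

Dividing the weights by $\sqrt{W_1}$, we assume $W_1=1$ here and in the next two proofs. For $\epsilon\ge0$, put
$$c=e^{-\epsilon},\qquad k=1-(1+\epsilon)e^{-\epsilon}\in[0,1],\qquad f(z)=e^z-1-cz .$$
The minimum of $f$ is $f(-\epsilon)=-k$, and $f\ge\psi$ on $[0,\infty)$. For any $\ell',M'>0$, the choice $\epsilon=M'/\ell'$ gives $k\ell'+cM'=\Psi(\ell',M')$. When $\ell'=\infty$ we have $\epsilon=k=0$, and we read $k\ell'$ as zero.

Take $y=x+\omega$, $\ell'=\ell+\log\frac{x+\omega}{x-\omega}$ and $M'=y^2H/4$. For $\theta>0$, let
$$X_s(\theta)=\theta S_s-\theta^2V_s/2,\qquad\tau_\theta=\#\{s\le t:\theta^2W_s\le y^2\}.$$
The event $\{s\le\tau_\theta\}=\{\theta^2W_s\le y^2\}$ belongs to $\mathcal F_{s-1}$, and $|\theta a_s|\le y$ on it. Hence $\mathbb Ee^{X_{\tau_\theta}(\theta)}\le1$ and $\mathbb ES_{\tau_\theta}=0$. This gives
$$\mathbb E\big[f(X_{\tau_\theta}(\theta))+k\big]\le k+\tfrac12c\,\theta^2\,\mathbb EV_{\tau_\theta}.$$
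Moreover, pathwise,
$$\int_0^\infty\frac\theta2V_{\tau_\theta}\,d\theta=\sum_sa_s^2\int_0^{y/\sqrt{W_s}}\frac\theta2\,d\theta=\frac{y^2}4\sum_s\frac{a_s^2}{W_s}\le M' .$$
The interval $I=((x-\omega)e^{-\ell},y)$ has mass $\ell'$ under $d\theta/\theta$. Since $f+k\ge0$, Tonelli's theorem gives
$$\mathbb E\int_I\big[f(X_{\tau_\theta}(\theta))+k\big]\frac{d\theta}\theta\le k\ell'+cM'=\Psi(\ell',M').$$

Now suppose $Z_t\ge x$. For $u\in(x-\omega,y)$, the value $\theta=u/\sqrt{V_t}$ lies in $I$ and has $\tau_\theta=t$. Also $X_t(\theta)\ge ux-u^2/2\ge0$. As $\psi$ increases on $[0,\infty)$, the integral is at least $G(x,\omega)$. Markov's inequality proves (5).

For (6), take $\omega=1$ and $x\ge2$. On the window, $z=ux-u^2/2\ge3/2$, so $\psi(z)\ge(1-\frac52e^{-3/2})e^z\ge0.44\,e^z$. By symmetry and the convexity of $1/u$,
$$G(x,1)\ge0.44\,\frac{e^{x^2/2}}x\int_{-1}^1e^{-v^2/2}dv\ge\frac34\cdot\frac{e^{x^2/2}}x .$$
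Finally, $\Psi(\ell',M')\le\min\{\ell+\log3,\ \frac9{16}x^2H\}$. ∎

### Proof of Theorem 2

Every commitment satisfies
$$\sum_s\frac{a_s^2}{W_s}\le\int_0^{V_t}\frac{dv}{\max\{v,1\}}\le1+2\ell .\tag{A4}$$
Put $J=\min\{H,1+2\ell\}$ and $W_0=W_1$. Since $|S_s|/\sqrt{W_s}\le\sum_{j\le s}|\xi_j|$, all expectations below are finite.

**Lemma 2.** *We have*
$$\frac12\,\mathbb EZ_t^2+\frac14\,\mathbb E\sum_{s=1}^t\Big(\int_{W_{s-1}}^{W_s}\frac{S_{s-1}^2}{w^2}\,dw+\frac{S_{s-1}^2a_s^2}{W_s^2}\Big)\le J .$$

*Proof.* Let $U_s=V_s+W_s$, which is $\mathcal F_{s-1}$-measurable. Then
$$\mathbb E[S_s^2/U_s\mid\mathcal F_{s-1}]\le S_{s-1}^2/U_s+a_s^2/W_s .$$
Also
$$\frac1{U_{s-1}}-\frac1{U_s}=\int_{W_{s-1}}^{W_s}\frac{dw}{(V_{s-1}+w)^2}+\int_{V_{s-1}}^{V_s}\frac{dv}{(v+W_s)^2}\ge\int_{W_{s-1}}^{W_s}\frac{dw}{4w^2}+\frac{a_s^2}{4W_s^2}.$$
Combine the two displays, sum over $s$, and use $U_t=2V_t$. ∎

We now prove the theorem. Let $y=x+\sqrt x$ and $G=G(x,\sqrt x)$, so that $G=(1+o(1))/(x\phi(x))$. Let $M'=y^2H/4$ and $\epsilon=M'/\ell$, and define $c,k,f$ as in the previous proof. Put
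$$\bar\kappa=\frac{k\ell+cM'}G=(1+o(1))\,x\phi(x)\,\Psi(\ell,x^2H/4).$$

**Step one: a potential.** For $0\le V\le w$, define
$$Q(S,V,w)=\frac1G\int_0^{y/\sqrt w}f(\theta S-\theta^2V/2)\,\frac{d\theta}\theta .$$
The bound $|f(z)|\le2|z|e^{\max\{z,0\}}$ shows that the integral converges, and it justifies Fubini's theorem below. The potential has four properties.

(a) Since $f\ge-k$, we have $\partial Q/\partial w\le k/(2Gw)$.

(b) Since $\mathbb E[f(X_s(\theta))\mid\mathcal F_{s-1}]\le f(X_{s-1}(\theta))+c\,\theta^2a_s^2/2$, we have
$$\mathbb E[Q(S_s,V_s,W_s)\mid\mathcal F_{s-1}]\le Q(S_{s-1},V_{s-1},W_s)+\frac{c\,y^2a_s^2}{4GW_s}.$$

(c) If $|S|\le x\sqrt w/4$, then $Q\le\rho:=2y^2e^{xy/4}/G=o(1)$. Indeed, with $u=\theta\sqrt w\le y$, the argument $z$ of $f$ satisfies $z\le xy/4$ and $|z|\le uy$.

(d) Let $Q_t=Q(S_t,V_t,V_t)$. If $Z_t\ge x$, then the argument of $f$ is nonnegative on the whole range of integration, so $Q_t\ge1$. In all cases $f(z)\ge-\min\{1,|z|\}$, which gives
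$$Q_t\ge-\frac{1+\log\big(y(|Z_t|+y)\big)}G .$$

**Step two: charges.** Split period $s$ into two moves. The first raises $w$ continuously from $W_{s-1}$ to $W_s$ and is charged $k\,dw/(2Gw)$. The second reveals $\xi_s$ at $w=W_s$ and is charged $c\,y^2a_s^2/(4GW_s)$, which is at most $\rho$. The total charge is at most $\bar\kappa$.

Call a charge *calm* if $|S_{s-1}|\le x\sqrt w/4$ when it is made. Let $\Gamma$ be the running total of the calm charges, and $\Gamma'$ that of the others. For the others, $16S_{s-1}^2/(x^2w)\ge1$. Lemma 2 therefore gives, for $\ell\ge1$,
$$\mathbb E\Gamma'_t\le\frac{64J}{x^2G}\max\Big\{\frac k2,\frac{cy^2}4\Big\}\le\frac{96\,\bar\kappa}{x^2}.\tag{A5}$$

**Step three: a submartingale.** Let $\beta=1/(1-2\rho)$ and
$$\Phi=(1-Q)_+\,e^{\beta\Gamma}+e^{\beta\bar\kappa}\,\Gamma' .$$
Initially $\Phi=1$.

During a first move, (a) shows that $(1-Q)_+$ decreases by at most one unit per unit of charge. For a calm charge, the growth of $e^{\beta\Gamma}$ compensates, because $\beta(1-Q)\ge1$ by (c). For any other charge, the second term of $\Phi$ compensates. So $\Phi$ does not decrease.

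Consider a second move with charge $\nu$, starting from the value $Q_0$. By (b) and Jensen's inequality, the conditional mean of the new $(1-Q)_+$ is at least $(1-Q_0)_+-\nu$. If the charge is not calm, the second term of $\Phi$ again compensates. If it is calm, then $Q_0,\nu\le\rho$, and
$$(1-Q_0-\nu)e^{\beta\nu}\ge1-Q_0-\nu+(1-2\rho)\beta\nu=1-Q_0 .$$
Thus $\Phi$ is a submartingale. Since $\Gamma_t\le\bar\kappa$, we obtain
$$\mathbb E(1-Q_t)_++\mathbb E\Gamma'_t\ge e^{-\beta\bar\kappa}.$$

**Step four: conclusion.** By (d), $(1-Q_t)_+\le\mathbf 1\{Z_t<x\}+\max\{-Q_t,0\}$. By (d), Lemma 2 and Jensen's inequality,
$$\mathbb E\max\{-Q_t,0\}\le\frac{1+\log\big(y(\sqrt{2J}+y)\big)}G=o(\bar\kappa).$$
The last equality uses $G\bar\kappa\ge\frac12\min\{\ell,H\}$, together with $J\le3\min\{\ell,H\}$ and $\log x=o(\min\{\ell,H\})$. Combining this with (A5) and Step three gives
$$\mathbb P(Z_t\ge x)\le1-e^{-\beta\bar\kappa}+o(\bar\kappa).$$
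This proves the claim along subsequences on which $\bar\kappa$ is bounded. Along subsequences with $\bar\kappa\to\infty$, the claim is trivial. ∎

### Proof of Corollary 1

Apply Theorem 1, and apply Theorem 2 with $H=h_t=(1+o(1))\log t$. At the level $x$ in (7), condition (4) holds and
$$\kappa=\frac{x^3\log t}{4\sqrt{2\pi}}\cdot\frac{\sqrt{4\pi}\,e^{-z}}{\log t\,(\log\log t)^{3/2}}\longrightarrow e^{-z}.\qquad∎$$

## Appendix B. Proofs in Section 4

### Proof of Corollary 2

The quantity $(\hat\mu^{(k)}_{ti}-\mu_i)\sqrt{R^{(k)}_{ti}}/\sigma$ equals (1) with the noise $\xi_{si}/\sigma$. The weights are $a_s=A_{si}^b$ for $k=1$ and $a_s=A_{si}^{b-1}$ for $k=2$. They are nondecreasing on $\mathcal M_k$.

(i) From the first period in which the allocation violates $\mathcal M_k$, repeat the previous weight. If $A_{1i}=0$, use constant weights. The modified weights belong to $\mathcal A(t,\infty)$ and agree with the original ones on $\mathcal M_k$.

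Let $x^2=2\Lambda+3\log(9\Lambda)$. Since $\Lambda\ge1$, we have $4\le x^2\le9\Lambda$. By (6),
$$\mathbb P(Z_t\ge x)\le h_t\,x^3e^{-\Lambda}(9\Lambda)^{-3/2}\le\delta .$$
The same bound applies to the negated noise.

(ii) Put $\ell=b\log K\le\log t$. Then (4) holds and $\ell/M\to0$, so $\kappa\sim b\,x\phi(x)\log K$.

For the lower bound, take the weights of Theorem 1. Allocate $A_{si}=(a_s/a_1)^{1/b}/K\in[1/K,1]$ to arm $i$, and give the remainder to another arm. For given means, the past noise is a function of the history, so this defines a policy.

For the upper bound, $A_{si}\ge1/K$ places the weights $(KA_{si})^b$ in $[1,e^\ell]$. Remark 1 then applies, with or without monotonicity. ∎
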